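# No Closed Form for the Generalized Kelly Criterion in Generic Games with Three or More Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A gambler plays one favorable game $n$ times without borrowing, and the worst outcome costs him his stake. His utility for terminal wealth is $\log(b+x)$ with $b>0$. Cetinkaya and Parlar sought explicit formulas for win–lose games and proposed doing the same for more general ones. We correct their formula and prove that a third outcome generically makes an explicit solution impossible. Fix any game with three or more outcomes whose probabilities and payoffs avoid a set of measure zero. For large $n$, throughout an exponentially wide range of wealth, the optimal first stake is an algebraic function of doubly exponential degree that cannot be expressed by radicals. Every exact algorithm based on arithmetic, comparisons, and polynomial root finding therefore takes exponential time. The same holds for win–lose–draw games at any given odds, for almost all probabilities. In those games the number of policy regions also grows exponentially.

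**Keywords:** stochastic dynamic programming; gambling; nonmyopic policy; algebraic degree; monodromy

## 1. INTRODUCTION AND REVIEW OF PREVIOUS RESEARCH

Kelly [13] and Bellman and Kalaba [3] showed that a gambler with utility $\log x$ should stake a constant fraction of his wealth. Breiman [5] extended this to general investments. One single-period calculation then solves the problem for every horizon. Mossin [15] studied which other utilities permit such myopic behavior.

Cetinkaya and Parlar [7] replaced $\log x$ by $\log(b+x)$, so that ruin has finite utility, and observed that myopia is lost. For the even-money win–lose game they gave a table of formulas with $n+2$ regions. They closed by proposing that the nonmyopic policy be computed for more general games. We show that, generically, such explicit solutions stop at two outcomes.

A *game* has outcomes $e=0,\dots,k$, with probabilities $p_e>0$ and payoffs $-1=r_0<r_1<\dots<r_k$ per unit staked. We assume that it is favorable, i.e., $\mu=1+\sum p_er_e>1$. Rescaling wealth lets us take $b=1$. The optimality equation is

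$$V_n(x)=\max_{0\le h\le x}\sum_e p_eV_{n-1}(x+r_eh),\qquad V_0(x)=\log(1+x). \tag{1}$$

We write $h_n(x)$ for the optimal stake. A *policy region* is a maximal open interval on which $h_n$ is analytic.

A *game with draws* has payoffs $-1,0,r$ with probabilities $\delta q,\,1-\delta,\,\delta p$, where $p+q=1$. The game of [7] is the boundary case $r=\delta=1$. We call a game with draws *generic* if $p$ and $\delta$ are algebraically independent over $\mathbb Q(r)$. We call a game *fully generic* if $p_1,\dots,p_k,r_1,\dots,r_k$ are algebraically independent over $\mathbb Q$. Each condition excludes a null set that does not depend on $n$.

Our results are summarized below. Here $n$ is large and $c>0$ depends on the game.

| Game | Policy regions | Degree of $h_n$ for $e^{-cn}<x<e^{cn}$ | Expressible by radicals |
|---|---|---|---|
| two outcomes | at most $n+1$ | $1$ | yes |
| generic, with draws | at least $2^{cn}$ | at least $2^{2^{cn}}$ | no |
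| fully generic, $k\ge2$ | not determined here | at least $2^{2^{cn}}$ | no |

The first row is an instance of the martingale method of Cox and Huang [8]. We include it because the formula in [7] needs correction.

Bajaj [2] used Galois theory to rule out exact solutions of optimization problems. The work closest to ours concerns weighted sums of logarithms of affine functions. Varchenko [17] showed that, for positive weights, their critical points are real and correspond to the bounded regions of a hyperplane arrangement. This count is the maximum likelihood degree of [6]. Abrams and Kenyon [1] studied the Galois action on such points for electrical networks.

Counting critical points does not, however, give a lower bound here. Our exponentially many weights are monomials in a few probabilities, and the equations can factor. When $b=0$ they do: a typical three-outcome game has doubly exponentially many critical points, yet Kelly's stake is linear in wealth. We must show that the *optimal* point has many conjugates.

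Hardness results for stochastic programming [9, 12], and exponential lower bounds for parametric programs [16], use specially constructed instances. Here the game and the utility are fixed, only the horizon grows, and no complexity hypothesis is needed. In a related spirit, Guilmant et al. [10] exhibit a fixed solvency game whose optimal strategy is not eventually periodic. Our results concern exact solutions. For approximation of convex dynamic programs with a scalar state, see [11].

Section 2 treats two-outcome games and counts the policy regions of games with draws. Section 3 proves the results on degree and solvability. We use the standard properties of semialgebraic sets found in [4].

## 2. TWO-OUTCOME AND THREE-OUTCOME PROBLEMS

A *history* $w$ is a word in the outcomes. It has length $|w|$ and probability $P(w)$, and optimal play leaves wealth $x_w$ after it. The letters $L$ and $W$ denote outcomes $0$ and $k$. When $k\ge2$, the letter $D$ denotes outcome $1$.

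The function $V_n$ is increasing and strictly concave, with $V_n(0)=0$, and $h_n$ is unique and continuous. Rescaling an optimal strategy gives a smooth function touching $V_n$ from below. Hence $V_n$ is differentiable, and the optimal terminal wealth $X$ satisfies

$$xV_n'(x)=E[X/(1+X)]\le1. \tag{2}$$

**LEMMA 1:** Let $k\ge2$. There are constants $\epsilon_0,\eta,\alpha\in(0,1)$ and $B>\max(1,1+r_1)$ such that:

(a) $h_t(x)=x$ whenever $x(1+r_k)^t\le\epsilon_0$.

(b) If $n$ is large and $x\ge B^{-n}$, then $x_w>0$ for all $|w|\le\eta n$.

(c) $h_t(x)\ge\alpha x$ for all $t$ and $x$.

PROOF: A small extra sum can be left idle until $w$ occurs, or it can be staked in full on every play. These two options, together with concavity, give

$$V_n'(x)\ge P(w)V'_{n-|w|}(x_w),\qquad \frac{\mu^t}{1+x(1+r_k)^t}\le V_t'(x)\le\mu^t. \tag{3}$$

In (a), every $V'_{t-1}(x+r_eh)$ lies between $\mu^{t-1}/(1+\epsilon_0)$ and $\mu^{t-1}$. For small $\epsilon_0$, the objective in (1) is therefore increasing in $h$.

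For (b), put $\Lambda(a,\gamma)=\log\sum p_e(1+ar_e)^\gamma$, and let $a_\gamma$ maximize it over $a\in[0,1]$. Then $a_\gamma\to1$ as $\gamma\uparrow1$. The derivative $\partial_\gamma\Lambda$ is continuous at $(1,1)$, where it equals

$$\mu^{-1}\sum_{e\ge1}p_e(1+r_e)\log(1+r_e).$$

This number exceeds $\log(1+r_1)$, and by Jensen's inequality it is at least $\log\mu>0$. So we can fix $\gamma<1$ and $B>\max(1,1+r_1)$ with $\partial_\gamma\Lambda(a_\gamma,\gamma)>\log B$. Convexity in $\gamma$ gives

$$\Lambda(a_\gamma,\gamma)<\log\mu-(1-\gamma)\log B.$$

Since $\log(1+x)\le x^\gamma/\gamma$, for $x\ge B^{-n}$ we obtain

$$V_n'(x)\le V_n(x)/x\le\gamma^{-1}x^{\gamma-1}e^{n\Lambda(a_\gamma,\gamma)}\le\gamma^{-1}\mu^ne^{-c'n}$$

with $c'>0$. If $x_w=0$, then (3) gives $V_n'(x)\ge P(w)\mu^{n-|w|}$. These bounds conflict when $|w|\le\eta n$ and $\eta$ is small.

For (c), note that $V_t(e^z)$ is a supremum of convex functions of $z$, so $xV_t'(x)$ is nondecreasing. Let $\alpha$ be the Kelly fraction, defined by $\sum p_er_e/(1+\alpha r_e)=0$. At $h=\alpha x$, the derivative of the objective in (1) is at least $V'_{t-1}(x)\sum p_er_e/(1+\alpha r_e)=0$. ■

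For a game with draws, define

$$\rho=\frac1{1+r},\qquad\lambda=1-\rho,\qquad Y_W=\frac p\rho,\qquad Y_L=\frac q\lambda .$$

For an integer vector $\nu=(i,j)$ we write $Y^\nu=Y_W^iY_L^j$. The vector $\nu(w)$ counts the wins and the losses in $w$.

**LEMMA 2:** Consider a game with draws, allowing $\delta=1$. Let $I_t$ be the inverse of $V_t'$, extended by zero on $[\mu^t,\infty)$. With $t$ plays left and wealth $x>0$, the wealth after a win and after a loss is

$$x_W=I_{t-1}(S/Y_W),\qquad x_L=I_{t-1}(S/Y_L), \tag{4}$$

where $S$ is determined by $\rho x_W+\lambda x_L=x$. Moreover,

$$V_t'(x)=(1-\delta)V'_{t-1}(x)+\delta S. \tag{5}$$

PROOF: Maximize $pV_{t-1}(x_W)+qV_{t-1}(x_L)$ subject to $\rho x_W+\lambda x_L=x$ and $x_W,x_L\ge0$. Equations (4) are the Kuhn–Tucker conditions with multiplier $S$. The stake is nonnegative because $Y_W>Y_L$. The envelope theorem gives (5). ■

Thus $x_W$ and $x_L$ are unbounded in $x$ and strictly increasing where positive. There is a threshold $\bar x_t>0$ such that everything is staked exactly when $x\le\bar x_t$.

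### 2.1. Two-Outcome Problem

**THEOREM 1:** Let $\delta=1$, and put

$$F_n(z)=\sum_{j=0}^n\binom nj\rho^j\lambda^{n-j}\bigl(zY_W^jY_L^{n-j}-1\bigr)^+ .$$

If $F_n(z)=x>0$, then $h_n(x)=x-F_{n-1}(zY_L)$. In particular, $h_n$ is piecewise affine with at most $n+1$ pieces.

PROOF: Lemma 2 and induction give $I_t(1/z)=F_t(z)$. Now apply (4). ■

For example, let $r=x=1$, $p=3/4$, and $n=2$. Then $z=28/15$ and the optimal stake is $4/5$, whereas Theorem 2 of [7] prescribes $1$. The difference arises in Eq. (21) of [7], which selects the branch of $V_1$ by the wealth before the play rather than after it.

### 2.2. Patterns and the Relaxed Problem

Fix a game, $n$, and $x>0$. The *pattern* is the set $A$ of histories at which wealth is positive and all of it is staked. A history is *dead* if it begins with $wL$ for some $w\in A$. A nonterminal history is *free* if it is neither dead nor in $A$. By the Kuhn–Tucker conditions, the set of $x$ with a given pattern is semialgebraic.

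Write $y=1+x$. The *relaxed problem* for $A$ maximizes the expected logarithm of the terminal value of $y$. The stake is $y_w-1$ at $w\in A$, zero at dead histories, and any real number at free histories. We consider this problem for all positive probabilities and all payoffs $r_1,\dots,r_k>-1$ with $r_k>0$, whether or not $A$ is optimal for them.

Under positive probabilities that make the game fair, $y_w$ is a martingale. Hence the terminal values determine the stakes. Also, the stakes giving positive terminal values form a bounded open polytope, which is nonempty if $y>1$. On this polytope the objective has a negative definite Hessian and tends to $-\infty$ at the boundary.

The objective therefore has a unique critical point there, which is analytic and semialgebraic in $y$ and the parameters. For the original data this point is the optimal strategy, since that strategy is a local maximum.

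Let $U_w$ be the value of the relaxed problem from $w$ onward, and let $M_w=U_w'$. Suppose now that outcomes $1,\dots,k-1$ all have payoff zero and share probability $1-\delta$ in fixed proportions. We call all of them draws, and a term with subscript $wD$ below is averaged over them. The critical equations are

$$M_w(y_w)=(1-\delta)M_{wD}(y_w)+\delta S_w,\qquad S_w=Y_WM_{wW}(y_{wW}),\qquad y_w=\rho y_{wW}+\lambda y_{wL}. \tag{6}$$

In addition, $S_w=Y_LM_{wL}(y_{wL})$ if $w$ is free, and $y_{wL}=1$ if $w\in A$.

Put $m_w=y_wM_w(y_w)$ and $s_w=y_wS_w$. Then $m_w=1$ at terminal histories, and the equations become

$$\begin{aligned}
&m_w=(1-\delta)m_{wD}+\delta s_w, && y_{wD}=y_w,\\
&s_w=pm_{wW}+qm_{wL}, && y_{we}=y_wY_em_{we}/s_w &&(w\text{ free},\ e=W,L),\\
&s_w=pm_{wW}\,y_w/(y_w-\lambda), && y_{wW}=(y_w-\lambda)/\rho &&(w\in A).
\end{aligned} \tag{7}$$

At $\delta=0$ this system is triangular. Its solution has $m_w=1$, and each $y_w=y_w^0$ is an increasing affine function of $y$.

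Suppose that $y_w^0\ne\lambda$ for all $w\in A$. The implicit function theorem then gives a holomorphic solution for small $\delta$, which we call the *regular solution*. When all $y_w^0$ are positive, it is the optimum of the relaxed problem.

Let $a_w$ be the expected number of members of $A$ visited from $w$ onward, given that all remaining plays are draws. By (7),

$$m_w=1+\delta g_w+O(\delta^2),\qquad g_w=a_w\Bigl(\frac{py_w^0}{y_w^0-\lambda}-1\Bigr), \tag{8}$$

where $g_w=0$ if $a_w=0$. If all wins and losses in $v$ occur at free histories, it follows that

$$y_v=yY^{\nu(v)}\bigl(1+\delta\Theta_v+O(\delta^2)\bigr), \tag{9}$$

$$\Theta_v=\sum_{uW\preceq v}q\,(g_{uW}-g_{uL})+\sum_{uL\preceq v}p\,(g_{uL}-g_{uW}). \tag{10}$$

Here $\preceq$ means "is an initial segment of."

The leading term of (9) depends only on the numbers of wins and losses. The poles of $\Theta_v$, as a function of $p$, record their order. Both of our main theorems rest on this observation.

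### 2.3. Three-Outcome Problem and the Number of Policy Regions

**THEOREM 2:** For every generic game with draws there is $c>0$ such that, for large $n$, the function $h_n$ has at least $2^{cn}$ and at most $3^{n-1}$ corners.

PROOF: We proceed in four steps.

*Step 1 [Corners do not cancel]*

Consider piecewise analytic functions with finite negative one-sided derivatives and only convex corners. Inversion and positive combination preserve these properties. Extending $I_{t-1}$ by zero adds one more convex corner.

Let $C_t$ be the set of corners of $V_t'$ in $(0,\infty)$. By (4), (5), and induction,

$$x\in C_t\iff x=\bar x_t\ \text{ or one of } x,\ x_W,\ x_L\text{ lies in }C_{t-1}. \tag{11}$$

Hence $|C_t|\le(3^t-1)/2$, and $h_n$ has at most $2|C_{n-1}|+1\le3^{n-1}$ corners.

Each point of $C_{n-1}$ equals $x_L$ for exactly one $x$. If the corresponding $x_W$ is not in $C_{n-1}$, then $h_n$ has a corner at $x$. Otherwise we repeat the argument with $x_W$, at which $V'_{n-1}$ is smaller by the factor $Y_L/Y_W$.

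On $C_{n-1}$ we have $Y_L^n\le V'_{n-1}\le\mu^n$, because Kelly betting on $1+x$ is feasible once $1+x\ge Y_L^{-n}$. So $C_{n-1}$ splits into disjoint chains of length $O(n)$, each giving its own corner of $h_n$. It remains to show that $|C_n|$ grows exponentially.

*Step 2 [Exponentially many candidates]*

Choose $K$ so that $Y_WY_L^{K+1}>1$ when $p=\rho\sqrt\lambda$. This product is log-concave in $p$ and equals $1$ at $p=\rho$. Therefore

$$Y_WY_L^{K+1}>1\qquad\text{for }\rho\sqrt\lambda\le p<\rho. \tag{12}$$

We return to the true value of $p$. Let $\tau=\lfloor\eta_1n\rfloor$. Consider the words $w$ made of $\lfloor\eta_2n\rfloor$ blocks, each equal to $WL^{K+1}$ or $LWL^K$. We choose $\eta_1$ small and then $\eta_2$ much smaller.

Let $x^w$ be the initial wealth at which $x_w=\bar x_\tau$. Draws leave wealth unchanged, so $x^w\in C_n$ by (11). Lemma 1 gives

$$\epsilon_0(1+r)^{-\tau}\le\bar x_\tau<B^{-\tau}.$$

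In particular, $x^w\ge\bar x_\tau(1+r)^{-|w|}\ge B^{-n}$.

Kelly betting shows that $V_{n-|w|}(\bar x_\tau)$ is at least a positive constant times $n$. Also, $\log(1+X)\le O(n)\,X/(1+X)$ for $X\le(1+r)^n$. Thus (2) gives $\bar x_\tau V'_{n-|w|}(\bar x_\tau)\ge c'>0$. From (2) and (3) we obtain

$$x^w\le\frac{\bar x_\tau}{c'P(w)}.$$

At and just above $x^w$, it follows that every history $u$ with $|u|\le|w|$ is free and has wealth below $\epsilon_0/(1+r)$. By Lemma 1(a), each such history has $a_u>0$.

We will show that the points $x^w$ are distinct. Suppose that $x^w=x^{w'}$ with $w\ne w'$, and fix the pattern $A$ that holds just above this point. Put $v=wD^iL$ and $v'=w'D^iL$, where $i=n-\tau-|w|$.

By continuity, the relaxed optimum has $y_v=y_{v'}=1$ for some $y>1$. This is a semialgebraic condition on $(p,\delta)$, defined over $\mathbb Q(r)$. It holds at a generic point, so it holds on an open set.

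*Step 3 [Continuation in the probabilities]*

Let $\widetilde{\mathbb R}$ be the universal cover of the real projective line, with a distinguished copy of $\mathbb R$. We claim that each $M_u$ extends to a decreasing diffeomorphism of $\widetilde{\mathbb R}$ with three properties:

- It is jointly analytic in its argument and in $(p,\delta)\in(0,1)^2$.
- It sends points over $\infty$ to points over $0$.
- Its poles do not depend on $(p,\delta)$.

This holds for the terminal function $1/y$. It is preserved by positive combinations, because the poles are fixed and simple and their residues have one sign. It is also preserved by the affine substitution at a member of $A$.

At a free history, the inverse of $S_u$ is

$$S\mapsto\rho M_{uW}^{-1}(S/Y_W)+\lambda M_{uL}^{-1}(S/Y_L).$$

The poles of both summands lie over $S=0$, so they are fixed and the same argument applies. At points over $S=\infty$, both summands are finite and independent of the probabilities. Hence the poles of $S_u$ are fixed too. This proves the claim.

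Consequently, $y\mapsto y_v$ and $y\mapsto y_{v'}$ extend to analytic families of diffeomorphisms of $\widetilde{\mathbb R}$. The preimages of $1$ agree on an open set of probabilities, and hence for all probabilities.

Near $(y,p,\delta)=(1,\rho,0)$, the regular solution is the relaxed optimum. Let $\nu=\nu(v)=\nu(v')$. Then (9) gives

$$\Theta_v=\Theta_{v'}\qquad\text{at }y=Y^{-\nu}, \tag{13}$$

as an identity between rational functions of $p$.

*Step 4 [An uncancelled pole]*

Let $u$ be the history at the start of the first block in which $w$ and $w'$ differ. We may assume that $w$ continues with $WL$. The earlier terms in (13) cancel. The term $g_{uWW}$ occurs exactly once, with coefficient $-p$, and $a_{uWW}>0$.

Take $p$ in the range (12), where $Y_W<1<Y_L$. Consider a term that arises after $l$ complete blocks beyond $u$ and before the next block is complete. Its history has at most $l+2$ further wins and at least $l(K+1)$ further losses. By (12), $uWW$ has a strictly smaller value of $y^0$ than every other history still present in (13).

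At $p=\rho$ we have $y^0_{uWW}=1$. At $p=\rho\sqrt\lambda$ we have $y^0_{uWW}\le Y_W^2=\lambda$. So $y^0_{uWW}=\lambda$ for some $p$ in the range (12). There $g_{uWW}$ has a pole and no other term does. This contradicts (13), so $|C_n|\ge2^{\lfloor\eta_2n\rfloor}$. ■

## 3. ALGEBRAIC DEGREE OF THE OPTIMAL POLICY FOR THE *n*-STAGE PROBLEM

On each policy region, $h_n$ is an algebraic function. Its *degree* and *Galois group* are those of its minimal polynomial over $\mathbb C(x)$. Equivalently, they are the number of its branches and its monodromy group. A *section* of a group is a quotient of a subgroup.

**THEOREM 3:** Consider a generic game with draws, or a fully generic game with $k\ge2$. There is $c>0$ such that, for large $n$, the following hold on every policy region that meets $(e^{-cn},e^{cn})$.

(a) The Galois group of $h_n$ has a symmetric group on at least $cn$ letters as a section.

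(b) The degree $d$ of $h_n$ satisfies $2^{2^{cn}}\le d\le2^{(k+1)^n}$.

We need two lemmas. Fix a pattern in which the empty history is free. Let $f(y,\theta)$ be the value of $y_L$ at the relaxed optimum, so that the first stake is $y-f$. For games with draws, $\theta=(p,\delta)$ and $r$ is fixed. Otherwise $\theta$ lists the probabilities and payoffs. In both cases $\theta$ ranges over a connected open set.

**LEMMA 3:** The degree $d$ and Galois group $G$ of $f(\cdot,\theta)$ are the same for all generic $\theta$. Suppose further that $f(b_i\xi,\theta_i)$ converges uniformly on an interval to an algebraic function $f_\infty(\xi)$, for some $b_i>0$ and arbitrary $\theta_i$. Then $f_\infty$ has degree at most $d$, and its Galois group is a section of $G$.

PROOF: The function $f$ is analytic and semialgebraic on a connected set. It therefore satisfies one irreducible polynomial equation $\Phi(f,y,\theta)=0$ over the base field, which is $\mathbb Q(r)$ or $\mathbb Q$.

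For generic $\theta$, the complex irreducible factors of $\Phi(\cdot,\cdot,\theta)$ are conjugate. Any generic point is carried to any other by an automorphism of $\mathbb C$ over the base field. Hence the bidegree of the minimal polynomial and the Galois group are constant.

For the second assertion, perturb the $\theta_i$ to make them generic, and write $f_i(\xi)=f(b_i\xi,\theta_i)$. Along a subsequence, the normalized minimal polynomials converge to a nonzero polynomial. Replace $f_i$ by $1/(f_i-T)$ for a suitable nonreal constant $T$, and do the same for $f_\infty$. The leading coefficients now converge to a nonzero polynomial. Away from its zeros, all branches are locally uniformly bounded.

The singular points of $f_i$ are bounded in number, so we may assume that they converge on the Riemann sphere. Remove small disjoint discs around their limits, the zeros just mentioned, the singular points of $f_\infty$, and $\infty$. Call the remaining domain $\Omega$.

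The finitely generated group $\pi_1(\Omega)$ acts on the branches of $f_i$ through a subgroup of $G$. Along a further subsequence, the stabilizer of $f_i$ is constant. By Vitali's theorem, the continuations of $f_i$ converge to those of $f_\infty$, so this stabilizer fixes $f_\infty$. Since $\pi_1(\Omega)$ generates the monodromy of $f_\infty$, both conclusions follow. ■

**LEMMA 4:** Let $\iota\ge(1,2)$ be an integer vector. There is a complex $p$, with $Y_WY_L\ne0$, at which $Y^{\iota'}=1$ exactly when $\iota'$ is an integer multiple of $\iota$.

PROOF: Write $\iota=j\iota_0$ with $\iota_0$ primitive. Choose $p\ne\rho$ so that $Y^{\iota_0}$ is a primitive $j$th root of unity. This is clearly possible when $j>1$. When $j=1$, the polynomial $Y^\iota-1$ has degree at least three, while its zero at $\rho$ has order at most two by strict log-concavity.

Suppose that $Y^{\iota'}=1$ with $\iota'$ not parallel to $\iota$. Then $|Y_W|=|Y_L|=1$. Since $\rho Y_W+\lambda Y_L=1$, this forces $p=\rho$, a contradiction. For parallel vectors the assertion is immediate. ■

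PROOF OF THEOREM 3: Pass to a subinterval of $(e^{-cn},e^{cn})$ on which the pattern $A$ is constant.

*Step 1 [What is needed from the pattern]*

If $c$ is small, then $x\ge B^{-n}$. Let $j_1\ge1$ be the first index at which the wealth after $j_1$ consecutive losses is below $B^{-(n-j_1)}$. By Lemma 1(c), $n-j_1$ is at least a positive constant times $n$.

Put $j=j_1+1$ and $\ell=\lfloor c'n\rfloor$, with $c'>0$ small. The pattern has three properties.

1. The initial segments of $L^j$ are free, and so is $L^jw$ for $|w|\le\ell$. This follows from Lemma 1(b) applied at $L^{j_1-1}$.
2. For $|w|\le\ell$, the history $L^jwD\cdots D$ of length $n-1$ lies in $A$. This follows from Lemma 1(a) and $B>\max(1,1+r_1)$.
3. For $i\le\ell$, the history $LW^iL$ has a dead continuation. This follows from Lemma 1(a) and (c), by continuing with losses.

From now on we use only these properties. By Lemma 3 we may change the parameters while keeping $A$ fixed. We make outcomes $1,\dots,k-1$ draws, so that (6)–(10) apply. Property 2 gives $a_{L^jw}>0$ for $|w|\le\ell$.

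*Step 2 [Proof of (a)]*

Let $y_w^-\ge0$ be the infimum of the feasible values of $y_w$, with $y_w^-=1$ at dead histories. It does not depend on the probabilities. By the martingale property, it is positive whenever $w$ has a dead continuation.

Fix a small $\delta$ and let $q\to0$. By backward induction, $U_w$ converges to the value obtained by leaving exactly $y^-_{uL}$ on each losing branch. These functions are concave, so their derivatives converge too. Hence

$$M_L(y)\to R(y)=\sum_i\frac{\pi_i}{y-Q_i}.$$

Here the $Q_i$ are the distinct values of $y_L$ at which some loss-free continuation ends at zero, and $\pi_i>0$ is the total probability of those continuations.

The continuation $W^iD\cdots D$ gives the pole $\lambda\sum_{l<i}\rho^l\,y^-_{LW^lL}$. By property 3, $R$ has more than $\ell$ poles.

Now start from $y=\xi/q$. For arguments $y'$ of order $1/q$, the difference $U_W(y')-\log y'$ converges to a constant. To see this, note that a loss-free path with $i$ wins ends at no more than $y'\rho^{-i}$. All other paths have total probability $O(q)$ and end at $O(y')$. Staking everything attains the resulting bound in the limit, since $q\log y'\to0$.

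Concavity now gives $y'M_W(y')\to1$. The condition $Y_WM_W=Y_LM_L$ therefore yields, for large $\xi$,

$$f(\xi/q)\to R^{-1}(\lambda/\xi).$$

As $\delta\to0$, the pole of $R$ at $0$ has weight tending to one and the other weights tend to zero. By Rouché's theorem, $R$ has two critical points near each nonzero $Q_i$, with critical values near $1/Q_i$. These account for all its critical points.

Each pair of critical values is nonreal and conjugate, because $R'<0$ on the real axis and $R$ is nonreal off it. So all critical values are distinct. The monodromy group of $R^{-1}$ is thus transitive and generated by transpositions, which makes it the full symmetric group. Lemma 3 gives (a).

*Step 3 [Local equations near many branch points]*

For (b), put

$$\nu=\bigl(\lfloor\ell/2\rfloor,\ j+\lceil\ell/2\rceil\bigr),\qquad y_*=\lambda Y^{-\nu},$$

and evaluate $y_w^0$, $g_w$, and $\Theta_w$ at $y=y_*$. We fix $p\in(0,1)$ outside a finite set, specified here and in Step 4.

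We may assume that $y_w^0=\lambda$ exactly when $\nu(w)=\nu$ and all wins and losses of $w$ occur at free histories. Indeed, a history containing a win at a member of $A$ has $y_w^0\le0$ when $p=\rho$. Every other history that is not dead has $y_w^0=\lambda Y^{\nu(w)-\nu}$.

Call $v$ *critical* if it ends in $W$ or $L$, has $y_v^0=\lambda$, and has $a_v>0$. Substitute

$$y=y_*(1+\sigma\xi),\qquad\delta=\omega\sigma^2,\qquad y_v=\lambda(1+\sigma z_v)\quad(v\text{ critical}).$$

Let $\xi$, $\omega$, and the $z_v$ range over compact sets, with $z_v\ne0$. Omit from (7) the equations that determine the critical $y_v$. The remaining system is holomorphic in $\sigma$ and triangular at $\sigma=0$, so it has a holomorphic solution.

Summing the first equation of (7) over runs of draws gives, for histories ending in $W$ or $L$,

$$\begin{aligned}
m_w&=1+\delta g_w+O(\sigma^3)&&(w\text{ not critical}),\\
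m_v&=1+\omega\sigma a_vp/z_v-\omega\sigma^2a_vq+O(\sigma^3)&&(v\text{ critical}).
\end{aligned}$$

Let $u$ be the parent of a critical $v$. Let $\hat v$ be the other of $uW$ and $uL$. Put $\pi=p$ if $\hat v=uW$, and $\pi=q$ otherwise. The omitted equation is

$$(1+\sigma z_v)\bigl(1+\pi(m_{\hat v}/m_v-1)\bigr)=(1+\sigma\xi)(1+\delta\Theta_u)+O(\sigma^3).$$

With $\kappa_v=\pi a_vp>0$, it becomes

$$z_v-\omega\kappa_v/z_v=\xi+O(\sigma). \tag{14}$$

When $\omega=1$, expand one order further and put $\zeta_v=z_v+\sigma a_vp$. We obtain

$$\zeta_v-\kappa_v/\zeta_v=\xi+\sigma\beta_v+O(\sigma^2), \tag{15}$$

$$\beta_v=\Theta_u-\pi g_{\hat v}+a_v\bigl(p+\pi(p-q)\bigr). \tag{16}$$

The remainders are holomorphic. Different critical histories interact only through the remainder in (15).

We now connect these equations to the relaxed optimum. For small $\delta$ and large real $y$, that optimum is the regular solution. Continue it through the upper half-plane, where no $y_w^0$ equals $\lambda$, to $y_*(1+\sigma_0)$, with $\sigma_0>0$ small and fixed.

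Next keep $\xi=1$ and $\delta$ fixed, and decrease $\sigma$ from $\sigma_0$ to $\sqrt\delta$. The positive roots of (14) are nondegenerate for $0\le\omega\le1$. We thus reach the solution of (15) at $\xi=1$ in which every $\zeta_v$ is positive.

*Step 4 [The branch points are distinct]*

Call $L^jw$ *selected* if $w\in\{W,L\}^\ell$ has $\lfloor\ell/2\rfloor$ wins and ends in $WL$. By Step 1, these histories are critical. Their number

$$N=\binom{\ell-2}{\lfloor\ell/2\rfloor-1}$$

is exponential in $n$.

By (10) and (16), $\beta_v$ is a polynomial in $p$ plus a combination, with polynomial coefficients, of terms

$$g_w=a_w\Bigl(\frac p{1-Y^{\nu-\nu(w)}}-1\Bigr).$$

Each vector $\nu-\nu(w)$ that occurs is nonzero and has a nonnegative coordinate sum. We claim that $\beta_v\ne\beta_{v'}$ as rational functions in the following two cases.

*Case 1: $v$ and $v'$ are distinct selected histories.* Let them part at $u$. The earlier terms cancel, and the play at $u$ contributes $\pm(g_{uW}-g_{uL})$, with $a_{uW}>0$. Put $\iota=\nu-\nu(uW)$. The common ending ensures that $\iota\ge(1,2)$. Every other remaining vector differs from $\iota$ and has no larger coordinate sum. At the point given by Lemma 4, only $g_{uW}$ has a pole.

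*Case 2: $v$ is selected, and $v'$ is critical and begins with $W$.* Put $\iota=\nu-(0,j)$. Since $j\ge2$, the only term with this vector is $pg_{L^j}$ in $\beta_v$, and $a_{L^j}>0$. No higher multiple of $\iota$ occurs, because its first coordinate would exceed that of $\nu$. Lemma 4 again gives an uncancelled pole.

We choose $p$ so that all these differences are nonzero.

*Step 5 [Independent changes of branch]*

Take $\omega=1$ and $\sigma$ small. Group the critical histories into classes by the pair $(\kappa_v,\beta_v)$. To each class attach the point $-\sigma\beta_v+2i\sqrt{\kappa_v}$ of the $\xi$-plane. Distinct classes have points at least a constant times $\sigma$ apart.

For each class, choose a loop based at $\xi=1$ and lying in a fixed disc. It should wind once around the point of that class, and zero times around the other points and all their conjugates. It should also keep a distance at least a constant times $\sigma$ from all of them.

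Put $\chi_v=\zeta_v+\kappa_v/\zeta_v$. By (15),

$$\chi_v^2=(\xi+\sigma\beta_v)^2+4\kappa_v+O(\sigma^2).$$

On these loops the main term has modulus at least a constant times $\sigma$. Equation (15) keeps each $\zeta_v$ bounded and away from zero. The Jacobian of (15) is $\operatorname{diag}(\chi_v/\zeta_v)+O(\sigma^2)$, which is therefore invertible. So the solution continues along each loop, and $\chi_v$ changes sign exactly for the members of the corresponding class.

At $\xi=1$ there is one solution for each choice of signs. It is real, and $z_v$ has the sign of $\chi_v$.

Use only the loops of the selected histories. By Case 1, they generate $2^N$ different sign choices below $L$. By Case 2, they change no sign below $W$.

*Step 6 [Different signs give different stakes]*

Apply the same construction to the subtree of a noncritical history $w$ that ends in $W$ or $L$ and has all its wins and losses at free histories. For each choice of signs below $w$, it defines $M_w(y)$ at $y=y_w^0(1+\sigma\xi)$, for $\xi$ in any fixed real interval. This function is strictly decreasing, because $m_w-1$ and its $\xi$-derivative are $O(\sigma^2)$.

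We claim that any choice containing a minus sign gives a strictly smaller $M_w$ than the all-plus choice. At the parent $u$ of a critical $v$, a minus sign lowers $y_v$ for given $y_u$. It therefore raises $y_{\hat v}$ and lowers $S_u$.

At any earlier free history, $S_u$ is the common value of the decreasing functions $Y_WM_{uW}$ and $Y_LM_{uL}$ under the budget equation in (6). Lowering either function lowers $S_u$. Finally, the first equation in (6) is a positive combination. The claim follows by backward induction.

Thus a minus sign below $L$, with none below $W$, lowers $M_L$ and leaves $M_W$ unchanged. It strictly lowers $f=y_L$. Signs below an initial draw do not affect $f$.

Any product of our loops that fixes $f$ must therefore fix every sign below $L$. Hence $f$ has at least $2^N$ branches. Lemma 3 gives the lower bound in (b).

*Step 7 [The upper bound]*

This is the reality argument for critical points found in [17]. Continue the whole solution to a real $y$ outside a finite set. The result is a complex critical point of $\sum P(w)\log y_w$, where the sum is over terminal histories.

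Pairing the gradient with the imaginary parts of the stakes gives $\sum P(w)\operatorname{Im}(y_w)/y_w=0$. The imaginary part of this equation shows that every $y_w$ is real. By strict concavity of $\sum P(w)\log|y_w|$, there is at most one critical point for each pattern of terminal signs. Hence $d\le2^{(k+1)^n}$. ■

Part (a) shows that $h_n$ cannot be expressed by radicals for large $n$. An algebraic function with unsolvable monodromy cannot be expressed by exponentials, logarithms, and repeated integration either [14].

For the computational consequence, consider algorithms that take $x$ as input and may use arbitrary real constants depending on $n$ and the game. They may perform arithmetic, test signs, and extract a specified real root of a polynomial with previously computed coefficients.

**COROLLARY:** Under the hypotheses of Theorem 3, suppose that such an algorithm computes $h_n$ exactly on a subinterval of $(e^{-cn},e^{cn})$. Then on some input the degrees $d_1,d_2,\dots$ of the equations it solves satisfy

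$$\sum_i\log_2d_i\ge2^{cn},\qquad\max_id_i\ge cn.$$

PROOF: There are countably many computation paths, and each is followed on a semialgebraic set. So one path is followed on an interval. On a smaller interval, its intermediate results generate a tower of extensions of $\mathbb C(x)$, of degrees at most $d_i$, that contains $h_n$. Part (b) of Theorem 3 gives the first inequality.

Every composition factor of the Galois group of the normal closure of this tower is a section of the symmetric group on $\max d_i$ letters. Part (a) and the simplicity of the alternating groups give the second inequality. ■

## 4. CONCLUDING COMMENTS

A myopic policy needs one single-period calculation, which amounts to an equation of degree at most $k$. With $b>0$ and two outcomes, a short explicit formula still exists. For the generic games of Theorem 3 and large $n$, no finite number of such single-period calculations yields the optimal first stake. For almost all probabilities, this already happens when draws are added to the even-money game of [7]. Games with one wager are special cases of games with several investments, so the more general problem cannot have a general formula of this kind either.

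Three questions remain open. First, our proofs need algebraically independent parameters, and they do not cover any particular game with rational probabilities. Second, we have counted the policy regions only for games with draws. Third, we do not know whether the Galois group in Theorem 3 is the full symmetric group on all $d$ branches.
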